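# Sharing Trunks in an Inbound Call Center: A Disproof of the Foschini–Gopinath Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how a pool of $T$ trunks should be shared among $K$ call types. Each type has Poisson arrivals and its own exponential server, callers do not renege, and throughput is maximized over coordinate-convex admission policies. Foschini and Gopinath showed in 1983 that, for $K\le 3$, it is optimal to limit the total number of calls in each subset of types. They conjectured the same for all $K$. An explicit example shows that the conjecture fails for every $K\ge 6$; the cases $K=4,5$ are left open. Other linear limits cannot repair it. There is a fixed, critically loaded center in which policies with any fixed number of linear limits lose a constant factor more calls than the optimum as $T\to\infty$. A form of convexity survives: for all rates, some convex policy on $T+K-1$ trunks performs at least as well as the optimal policy on $T$ trunks.

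## 1 Introduction

Call centers commonly dedicate agents to particular products while letting all calls enter through one pool of trunks. A waiting caller holds a trunk, so a backlog for one product can shut out callers whose own agents are idle. The center therefore needs a rule for turning calls away before the pool is exhausted.

Akşin and Harker (1996) staff a center whose trunks are designated to call types, and they leave the allocation of shared trunks for future research. The basic version of that allocation problem is the subject of one of their references, Foschini and Gopinath (1983). For up to three types, Foschini and Gopinath showed that the best rule places one limit on each group of types. They conjectured that such *simple* rules are optimal for any number of types. If so, trunk sharing would reduce to choosing a list of thresholds whose length does not depend on the number of trunks.

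This paper disproves the conjecture and gives a substitute for it. The setting is that of Foschini and Gopinath: one agent per type, no reneging, no shared processor, and coordinate-convex policies. There are three results.

1. The conjecture is false for every $K\ge6$, already with seven trunks (Theorem 1).
2. The failure is not a rounding effect. In a certain critically loaded center with many types, no bounded number of linear limits is asymptotically optimal as $T\to\infty$. Matching the optimum with such limits takes a number of extra trunks at least proportional to $T$ (Theorem 2). This extends to any fixed number of agents per type.
3. For arbitrary rates, a convex policy can match the optimum with $K-1$ extra trunks (Theorem 3).

Section 2 reviews the literature and Section 3 sets up the model. Sections 4, 5 and 6 present the three results in turn, and Section 7 lists open questions. All proofs are in the Appendix.

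## 2 Literature Review

The sharing of waiting room among parallel queues was first studied for the memory of a packet switch. Irland (1978) and Kamoun and Kleinrock (1980) evaluate particular schemes, and find that restricted sharing can beat both complete sharing and complete partitioning. Foschini and Gopinath (1983) optimize over all coordinate-convex policies. Cidon et al. (1995) consider the different problem in which admitted customers may be expelled, and Arpaci and Copeland (2000) survey the area. To the author's knowledge, the conjecture has not previously been decided for any $K\ge4$.

Coordinate-convex policies have also been studied in loss networks, where every admitted call is served at once. Structural results appear in Ross and Tsang (1989), Jordan and Varaiya (1994) and Cello et al. (2013). Jordan (1995) shows that the optimal policy is convex in a continuous approximation of such a network. This is the closest precedent for Theorem 3, which treats queues and holds on the discrete state space. The counterexamples rest on economies of pooling, a classical theme in traffic systems (Smith and Whitt 1981).

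The limiting problem of Section 5 minimizes a ratio of crystalline perimeter to volume, and so is an anisotropic Cheeger problem. Caselles et al. (2008) study convexity in such problems. Bellettini et al. (1999) show that flat facets can bend under crystalline curvature flow, a phenomenon akin to Proposition 1. The proof of Theorem 3 adapts the convex envelope method of Alvarez et al. (1997) to a lattice. None of these results is needed in the proofs.

## 3 Model Overview

### 3.1 The Performance Model

Calls of type $k$ arrive in a Poisson stream of rate $\lambda_k>0$. They are served by one agent, with exponential service times of rate $\mu_k>0$. All streams and service times are independent, and a call holds a trunk until its service ends.

Let $n_k$ be the number of type $k$ calls present and $e_k$ the $k$th unit vector. Write
$$\rho_k=\lambda_k/\mu_k,\qquad \rho^n=\prod_k\rho_k^{n_k},\qquad n(A)=\sum_{k\in A}n_k,\qquad |n|=\sum_k n_k .$$
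Vector inequalities, weak or strict, hold in every coordinate.

A *policy on $T$ trunks* is a nonempty set $\Omega\subseteq\{n\in\mathbb Z_+^K:|n|\le T\}$ that is *coordinate-convex*: if $0\le n'\le n\in\Omega$, then $n'\in\Omega$. A type $k$ call is admitted in state $n$ exactly when $n+e_k\in\Omega$. By detailed balance, the equilibrium probability of $n\in\Omega$ is proportional to $\rho^n$.

The *cost* of a state is its idle capacity. For any nonempty finite set $G$ of states, put
$$c(n)=\sum_{k:\,n_k=0}\mu_k,\qquad L(G)=\frac{\sum_{n\in G}\rho^nc(n)}{\sum_{n\in G}\rho^n}.$$
The throughput of $\Omega$ is $\sum_k\mu_k-L(\Omega)$. When $\lambda_k=\mu_k$ for all $k$, $L(\Omega)$ is the rate of lost calls. The same notation is used for a subset of the types, with the other types omitted from $c$ and $\rho^n$.

### 3.2 The Trunk Sharing Model

Let $L^*(T)$ be the minimum of $L$ over policies on $T$ trunks. A policy attaining it is *optimal*.

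**Definition 1.** A policy on $T$ trunks is *$r$-linear* if it equals
$$\{n\in\mathbb Z_+^K:\ |n|\le T,\ a^j\cdot n\le m_j \text{ for } j=1,\dots,r\}$$
for some nonzero vectors $a^j\ge0$ and numbers $m_j\ge0$. It is *simple* if it has such a description in which every limit is of the form $n(A)\le m_A$. It is *convex* if it consists of the integer points of a convex set.

Every simple policy is $2^K$-linear, and every $r$-linear policy is convex.

**Conjecture (Foschini and Gopinath).** *For all $K$, $T$ and rates, some simple policy is optimal.*

Call $U\subseteq G$ an *upper part* of $G$ if $n\in U$ and $n\le n'\in G$ imply $n'\in U$. Let $\bar L(G)$ be the largest value of $L(U)$ over nonempty upper parts of $G$.

**Lemma 1.**

(a) *If $G$ is partitioned into pieces $G_i$, then $\bar L(G)\le\max_i\bar L(G_i)$. If $G$ and $G'$ concern disjoint sets of types, then $\bar L(G\times G')\le\bar L(G)+\bar L(G')$.*

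(b) *If $\Omega$ is optimal, then $\bar L(\Omega)=L^*(T)$.*

(c) *If $\Omega$ is optimal, $\Omega\cup G$ is a policy on $T$ trunks, and $\bar L(G)<L^*(T)$, then $G\subseteq\Omega$.*

## 4 Properties of the Six-Type Case

Consider the center with $T=7$ and
$$\mu=(2.01,\ 2.01,\ 1,\ 1,\ 1,\ 1.7300981),\qquad \rho=(1,\ 1,\ 66,\ 66,\ 66,\ 10^{-9}).\tag{1}$$
Types 1 and 2 gain from pooling their trunks. Types 3, 4 and 5 seize any trunk offered to them. Type 6 is so rare that the optimal cost is nearly determined by the first five types, which are therefore treated first.

Write a state of types 1–5 as $(i,j,y)$, with $y\in\mathbb Z_+^3$. Let $Q=\{0,1\}^3$ and
$$W=\{(i,j,y):\ i\le3,\ j\le3,\ i+j\le5,\ y\in Q,\ i+j+|y|\le7\}.$$

**Lemma 2.** *Consider types 1–5 on seven trunks.*

(a) *Let $X$ be a policy with $L(X)<1.3$. Suppose that $X$ contains every $G$ for which $X\cup G$ is a policy and $\bar L(G)<1.2$. Then $W\subseteq X$.*

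(b) *$W$ is optimal, and $1.27990199<L(W)<1.27990200$.*

**Theorem 1.** *In the center (1), every optimal policy contains $3e_1+2e_6$ and $3e_6$ but not $2e_1+3e_6$. Hence no simple policy is optimal. For every $K\ge6$, there is a nonempty open set of rates for which no simple policy on seven trunks is optimal.*

The throughput of each policy is continuous in the transition rates. The example therefore survives when waiting callers renege at sufficiently small rates.

## 5 Properties of the Many-Trunk Case

The center (1) is finely tuned, and its defect concerns a single trunk. This section shows that the conjecture also fails on the scale of the whole pool. Throughout, $\rho_k=1$ for all $k$.

### 5.1 The Limiting Problem

For a set $C$ of types, a *region* is a bounded open set $X\subseteq(0,\infty)^C$ such that $0<x'\le x\in X$ implies $x'\in X$. Let $\mathrm{pr}_k$ delete coordinate $k$, and give a nonempty zero-dimensional set volume one. Define
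$$P_A(X)=\sum_{k\in A}\mu_k\operatorname{vol}(\mathrm{pr}_kX),\qquad P=P_C,\qquad F(X)=\operatorname{vol}(X)-P(X).$$
Let $\Delta_C(b)=\{x>0:|x|<b\}$. Let $R(C)$ be the infimum of $P/\operatorname{vol}$ over nonempty regions in $\Delta_C(1)$. The proof of Theorem 2 shows that the types in $C$, optimally controlled, lose calls at a rate asymptotic to $R(C)/T$. Thus $R(C)$ measures their need for trunks.

**Lemma 3.**

(a) *The infimum of $P/\operatorname{vol}$ over nonempty regions in $\Delta_C(b)$ is $R(C)/b$. Some region there has $F>0$ if and only if $b>R(C)$.*

(b) *For disjoint $C$ and $D$, $\sqrt{R(C\cup D)}\le\sqrt{R(C)}+\sqrt{R(D)}$.*

(c) *For regions $X$ and $Y$, $F(X\cup Y)+F(X\cap Y)=F(X)+F(Y)$.*

(d) *If $tP_A(X)<\operatorname{vol}(X)\min_{k\in A}\mu_k$, then some $x\in X$ has $x_k\ge t$ for all $k\in A$.*

(e) *Every sequence of subregions of a given region has a subsequence that converges in measure to a subregion. $P$ is lower semicontinuous under this convergence.*

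For a nonempty proper subset $A$ of $C$ and $x\in(0,\infty)^A$, the *section* $X_x=\{z:(x,z)\in X\}$ is a region for the types $C\setminus A$. Write $(0,x)=\prod_{k\in A}(0,x_k)$.

**Lemma 4.** *Let $X$ maximize $F$ over regions in $\Delta_C(b)$.*

(a) *If $X_x\ne\emptyset$, then some $x'\ge x$ has $X_{x'}\neq\emptyset$ and $F(X_{x'})\ge0$. In particular, $|x|\le b-R(C\setminus A)$.*

(b) *Let $G\subseteq\Delta_{C\setminus A}(b-|x|)$ be a region with $F(G)>0$, and put $Z=(0,x)\times G$. Suppose that $\mathrm{pr}_kZ\subseteq\mathrm{pr}_kX$ for every $k\in A$. Then $X_{x'}\ne\emptyset$ for all $x'\in(0,x)$. If $G$ is a cube, then $Z\subseteq X$.*

Part (a) explains why subset limits are natural: each group must leave enough trunks for the remaining types. The projection condition in part (b) is what can prevent these limits from describing the optimum.

### 5.2 The Pooling Effect

Let types 1 and 2 have rate $\mu_1=\mu_2=1$. Let $E$ consist of $d$ further types, each of rate $162/d^2$. Put
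$$M=E\cup\{1,2\},\qquad R_*=R(E\cup\{1\})=R(E\cup\{2\}).$$

**Lemma 5.** *For all sufficiently large $d$, one has $100\le R_*<101$ and $R(M)<118$. Moreover, every nonempty region $Y\subseteq\Delta_{E\cup\{2\}}(R_*)$ with $F(Y)\ge0$ contains a point with $x_2>18$.*

Next to $E$ alone, type 2 must be allowed more than 18 units of trunk capacity. Once it can pool with type 1, it adds less than 18 units to the total need. This conflict forces the optimal boundary to bend.

### 5.3 The Cost of Linear Limits

Fix $d$ as in Lemma 5 and add a type 0. Put $N=M\cup\{0\}$ and $B=R(N)$. A region is *polyhedral* if it equals $\{x>0:a^j\cdot x<m_j\text{ for all }j\}$ for finitely many nonzero $a^j\ge0$.

**Proposition 1.** *If $\mu_0$ is sufficiently large, then no nonempty polyhedral region $X\subseteq\Delta_N(B)$ has $F(X)=0$.*

Let $L_r(T)$ be the minimum of $L$ over $r$-linear policies on $T$ trunks.

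**Theorem 2.** *There is a center with $\lambda_k=\mu_k$ for all $k$ such that, for every $r$,*
$$0<\lim_{T\to\infty}TL^*(T)<\liminf_{T\to\infty}TL_r(T).$$
*In particular, for every $r$ there is $\gamma>0$ such that, for all large $T$,*
$$L_r(\lfloor(1+\gamma)T\rfloor)\ge(1+\gamma)L^*(T).$$

The coefficients of the limits may depend on $T$ and on the rates. The theorem therefore rules out every version of the conjecture in which the number of linear limits depends only on $K$. It also does not depend on having one agent per type.

**Corollary 1.** *In the center of Theorem 2, give type $k$ any fixed number $S_k\ge1$ of agents, each of rate $\lambda_k/S_k$. The last inequality of Theorem 2 still holds, with $L$ read as the rate of lost calls.*

## 6 Sharing Trunks with a Convex Policy

The rates are now arbitrary again, with one agent per type. For a function $\phi$ on a policy $\Omega$, define
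$$\nabla_k^+\phi(n)=\begin{cases}(\phi(n+e_k)-\phi(n))^+&\text{if }n+e_k\in\Omega,\\0&\text{otherwise,}\end{cases}$$
$$\nabla_k^-\phi(n)=\begin{cases}(\phi(n)-\phi(n-e_k))^+&\text{if }n_k>0,\\ \mu_k&\text{otherwise,}\end{cases}$$
and let $\mathcal H\phi=\sum_k(\nabla_k^-\phi-\rho_k\nabla_k^+\phi)$. Such functions certify the cost of a policy state by state.

**Lemma 6.** *If $\mathcal H\phi\le\ell$ on a policy $\Omega$, then $L(\Omega)\le\ell$. If $\Omega$ is optimal and $\ell>L(\Omega)$, then such a function $\phi$ exists.*

Certificates for different policies can be averaged, at the price of rounding each coordinate upward. Let $\mathbf 1$ be the vector of ones.

**Theorem 3.** *Let $K$ and the rates be arbitrary.*

(a) *Let $\Omega^j$ be optimal on $T_j$ trunks, for $j=1,\dots,m$, and let the weights $\theta_j>0$ sum to one. Then*
$$\Gamma=\Big\{n\in\mathbb Z_+^K:\ n-\mathbf 1<\sum_j\theta_jx^j\text{ for some }x^j\in\Omega^j\Big\}$$
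*is a policy on $\lceil\sum_j\theta_jT_j\rceil+K-1$ trunks, and $L(\Gamma)\le\sum_j\theta_jL^*(T_j)$.*

(b) *If $\Omega$ is optimal on $T$ trunks, then*
$$\Omega^+=\{n\in\mathbb Z_+^K:\ n-\mathbf1<x\text{ for some }x\in\operatorname{conv}\Omega\}$$
*is a convex policy on $T+K-1$ trunks, and $L(\Omega^+)\le L^*(T)$.*

Part (a) says that optimal throughput is concave in the number of trunks, up to a shift of $K-1$. By part (b), convex policies are asymptotically optimal in the center of Theorem 2, although no bounded number of linear limits can achieve this.

## 7 Concluding Remarks

Among coordinate-convex policies, subset limits need not be optimal once there are six call types. With sufficiently many types, insisting on any fixed number of linear limits can waste a fixed fraction of the trunks. Insisting only on convexity costs at most $K-1$ trunks.

Several questions remain. The conjecture is undecided for four and five types. The number of types and the constant $\gamma$ in Theorem 2 have not been computed, and $\gamma$ may be very small. Simple policies may therefore still perform well in practice, and a worst-case guarantee for them would be useful. Theorem 3 does not supply an efficient algorithm. It is also open whether that theorem extends to reneging, or to the shared processor of Akşin and Harker (1996).

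## APPENDIX

### Proof of Lemma 1

(a) An upper part of $G$ meets each piece in an upper part of that piece. In a product, fix the coordinates of one factor. The resulting section of an upper part is an upper part of the other factor. Bound the average cost of each factor separately in this way.

(b) If an upper part $U$ had $L(U)>L(\Omega)$, then $\Omega\setminus U$ would be a better policy.

(c) Otherwise $G\setminus\Omega$ is a nonempty upper part of $G$, and adding it to $\Omega$ lowers the average cost. □

### Proof of Lemma 2

Put $w=2.01$. Consider a policy for types 1 and 2 with $s$ states, and let $p\ge q$ be the largest values of its two coordinates. Its average cost is
$$\frac{w(p+q+2)}s\ \ge\ \frac w{p+1}+\frac w{q+1}.$$
On seven trunks this is at least $w/4$. On three or four trunks, counting states gives the following lower bounds, in units of $w$.

| Trunks | $q\le1$ | $(2,2)$ | $(3,2)$ | $(3,3)$ | $(4,2)$ | $(4,3)$ | $(4,4)$ |
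|---|---|---|---|---|---|---|---|
| 3 | 3/4 | 6/8 | 7/9 | 8/10 | – | – | – |
| 4 | 7/10 | 6/9 | 7/11 | 8/13 | 8/12 | 9/14 | 10/15 |

Split a policy for types 1–5 into sections according to $y$. If $y$ has a zero coordinate, a nonempty section has average cost at least $1+w/4$. If $|y|\ge4$, it has average cost at least $3w/4$. Thus
$$\text{every nonempty section with }y\ne\mathbf 1\text{ has average cost above }1.5.\tag{2}$$
A nonempty section at $y=\mathbf1$ has average cost at least $8w/13>1.2$. Hence every policy has cost above 1.2.

(a) By (2), the section of $X$ at $y=\mathbf 1$ is nonempty and has average cost below 1.3. The table forces $q\ge2$ and $p\ge3$. By symmetry, assume that $(3,0,\mathbf1)$ and $(0,2,\mathbf1)$ lie in $X$.

Lemma 1(a) gives $\bar L(Q)\le3/67$. Apply the hypothesis to the following sets in turn. Each union with $X$ is a policy.

- The set $\{(i,j):1\le i\le3,\ 1\le j\le2,\ i+j\le4\}\times Q$ has $\bar L\le3/67$.
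- The set $\{0,1\}\times\{3\}\times Q$ has $\bar L\le w/2+3/67$.
- The set $\{(3,2),(2,3)\}\times(Q\setminus\{\mathbf1\})$ has $\bar L\le1+200/66^2$. Indeed, a nonempty upper part of $Q\setminus\{\mathbf 1\}$ has weight at least $66^2$, and its weighted cost in excess of 1 is at most $3\cdot66+2$.

All three bounds are below 1.2, so $W\subseteq X$.

(b) The set $W$ is the product of 15 pairs $(i,j)$ with $Q$, less the two states $(3,2,\mathbf1)$ and $(2,3,\mathbf1)$, which have zero cost. Therefore
$$L(W)=\frac{8w\cdot67^3+45\cdot67^2}{15\cdot67^3-2\cdot66^3}=\frac{5038274.04}{3936453}=1.28-\frac{385.8}{3936453},$$
which lies in the stated interval.

An optimal policy $X$ has $1.2<L(X)<1.3$. It contains $W$ by part (a) and Lemma 1(c). By Lemma 1(b), no nonempty upper part of $X$ has average cost above 1.3. This excludes, in turn, the following upper parts.

- The states with $y\notin Q$, by (2).
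- The states with $i\ge4$. They form segments in direction $j$ that start at $j=0$ and have at most $4-|y|$ states. A segment has average cost at least $1+w/4$ if $y\ne\mathbf1$, and $w$ if $y=\mathbf1$. The states with $j\ge4$ are excluded likewise.
- The states with $i=j=3$, each of which costs at least 2.

Hence $X=W$. □

### Proof of Theorem 1

Write a state as $(i,j,y,t)$, with $t=n_6$.

**Step 1: The optimal cost.** For a policy $\Omega$, let $\Omega_0$ be its section at $t=0$. The equilibrium probability of $t\ge1$ is at most $\rho_6$, and $0\le c<9$. Hence
$$|L(\Omega)-\mu_6-L(\Omega_0)|<10^{-8}.$$
Now let $\Omega$ be optimal. Lemma 2(b) gives
$$L^*(7)=3.01+\eta,\qquad 0<\eta<1.1\times10^{-7},$$
and $L(\Omega_0)<1.3$. Since $1.2+\mu_6<L^*(7)$, Lemma 1(c) shows that $\Omega_0$ satisfies the hypothesis of Lemma 2(a). Thus $W\subseteq\Omega_0$.

**Step 2: A two-trunk subsystem.** The *value at level $\ell$* of a set of states is the sum of $\rho^n(\ell-c(n))$ over that set. For types 2–5 on two trunks, the values at level 3.01 are as follows. Here $k\ne l$ range over $\{3,4,5\}$.

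| State | $0$ | $e_2$ | $2e_2$ | $e_k$ | $e_k+e_2$ | $e_k+e_l$ | $2e_k$ |
|---|---|---|---|---|---|---|---|
| Value | $-2$ | $0.01$ | $0.01$ | $-66$ | $66.66$ | $0$ | $-4356$ |

Let $H$ consist of all these states except the states $2e_k$. Its value is $-2+0.02+3(0.66)=0$. A proper upper part of $H$ omits $0$, and contains $e_k+e_2$ whenever it contains $e_k$. Its value is therefore nonnegative. Hence $\bar L(H)\le3.01$.

A policy for this subsystem contains $0$, and contains $e_k$ whenever it contains $e_k+e_2$. Its value is therefore at most $0$, and at most $-0.01$ if it omits $2e_2$. The total weight of the subsystem is $26535$, and $26535\eta<0.003$. So at level $L^*(7)$,
$$\text{its value is below }0.003,\text{ and below }-0.007\text{ if it omits }2e_2.\tag{3}$$
The same holds with type 1 in place of type 2.

**Step 3: Two states are admitted.** Define two coordinate-convex subsets of $W$:
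$$G_4=\{(0,0),(1,0),(0,1)\}\times Q,$$
$$G_5=\{(i,j,y):i\le3,\ j\le2,\ y\in Q,\ i+j+|y|\le5\}.$$
Then $\bar L(G_4)\le4w/3+3/67<3$. Partition $G_5$ into:

- the set $G_4$;
- the sets $\{(2,0)\}\times Q$ and $\{(0,2)\}\times Q$, with $\bar L\le w+3/67$;
- the states with $1\le i\le2$ and $j\ge1$, each of which costs at most 3;
- the set $\{3\}\times H$.

This gives $\bar L(G_5)\le3.01<L^*(7)$. By Lemma 1(c), $\Omega$ contains $G_4\times\{1,2,3\}$ and $G_5\times\{1,2\}$. In particular, it contains $3e_6$ and $3e_1+2e_6$.

**Step 4: The third state is refused.** Suppose that $2e_1+3e_6\in\Omega$. Then
$$U=\{(i,j,y,t)\in\Omega:\ t\ge3,\ \max(i,j)\ge2\}$$
is a nonempty upper part of $\Omega$. Group its states with $i\ge2$ according to $(i,t)$, and its other states according to $(j,t)$. Each nonempty group is a policy for a two-trunk subsystem of Step 2. It contributes $\rho_6^t$ times its value to the value of $U$ at level $L^*(7)$.

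By (3), each such group has value below $-0.007$, with one possible exception. The group $(i,t)=(2,3)$ may contain $(2,2,0,3)$, and its value is then below $0.003$. In that case the group $(j,t)=(2,3)$ is also nonempty, and the two together have negative value. Thus $U$ has negative value, contrary to Lemma 1(b).

**Step 5: Conclusion.** Every limit $n(A)\le m_A$ that allows both $3e_1+2e_6$ and $3e_6$ also allows $2e_1+3e_6$. So no simple policy is optimal.

For $K>6$, add types with $\mu_k=\rho_k=\epsilon$. As $\epsilon\to0$, the cost of each policy tends to the cost of its restriction to the first six types. The restriction of a simple policy is simple, and there are finitely many policies. Hence all simple policies are strictly suboptimal for small $\epsilon$. Strict suboptimality is an open condition on the rates. □

### Proof of Lemma 3

Part (a) follows by scaling.

For (b), the ratio $P/\operatorname{vol}$ is additive over products. Hence $R(C\cup D)\le R(C)/\theta+R(D)/(1-\theta)$ for $0<\theta<1$. Minimize over $\theta$.

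For (c), projection commutes with unions. For regions it also commutes with intersections.

For (d), if there is no such point, then $X$ is covered by the sets $X\cap\{x_k<t\}$, $k\in A$. These have volumes at most $t\operatorname{vol}(\mathrm{pr}_kX)$, which contradicts the hypothesis.

For (e), lay down a grid of mesh $\epsilon$. Each diagonal of open cells in direction $\mathbf1$ has at most one cell that meets both a given region and its complement. Such cells have total volume $O(\epsilon)$. The indicators of the subregions are therefore totally bounded in $L^1$, and a subsequence converges almost everywhere. The lower limit of these sets is downward closed. By the same count, it differs from its interior by a null set. Lower semicontinuity follows from
$$\operatorname{vol}(\mathrm{pr}_kX)=\sup_{t>0}\ t^{-1}\operatorname{vol}(X\cap\{x_k<t\}).\qquad\square$$

### Proof of Lemma 4

Fubini's theorem gives
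$$F(X)=\int F(X_{x'})\,dx'-P_A(X).\tag{4}$$

(a) Deleting all sections with $x'\ge x$ leaves a region and does not increase $P_A$. Since $X$ is open, the deleted sections are nonempty for a set of $x'$ of positive measure. If all the nonempty ones had $F<0$, the deletion would increase (4). The last assertion follows from Lemma 3(a).

(b) By Lemma 3(e), one may replace $G$ by a maximizer of $F$ among its subregions. The region $X\cup Z$ lies in $\Delta_C(b)$ and has the same $P_A$ as $X$. By (4) and Lemma 3(c),
$$0\ge F(X\cup Z)-F(X)=\int_{(0,x)}\big[F(G)-F(G\cap X_{x'})\big]\,dx'.$$
The integrand is nonnegative, so it vanishes almost everywhere. It is positive wherever $X_{x'}$ is empty. Sections decrease in $x'$, so none is empty for $x'\in(0,x)$.

Now let $G$ be a cube of side $t$. Since $F(G)>0$, one has $t>\mu(C\setminus A)$. Every subregion $Y$ satisfies $\operatorname{vol}(\mathrm{pr}_kY)\ge\operatorname{vol}(Y)/t$, so
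$$F(G)-F(Y)\ge\big(1-\mu(C\setminus A)/t\big)\operatorname{vol}(G\setminus Y).$$
This is positive unless $Y=G$. No replacement of $G$ is needed, and $G\subseteq X_{x'}$ for almost every $x'\in(0,x)$. By monotonicity, this holds for every such $x'$. □

### Proof of Lemma 5

**Upper bounds.** For the types in $E$, the cube of side $2(1-\epsilon)/d$ has $P/\operatorname{vol}=81/(1-\epsilon)$. Intersecting it with $\Delta_E(1)$ does not increase $P$. By Chebyshev's inequality, the fraction of volume retained tends to one as $d\to\infty$. Hence $\limsup R(E)\le81$.

Also $R(\{2\})=1$. The pentagon $\Delta_{\{1,2\}}(1)\cap(0,2/3)^2$ has area $7/18$ and $P=4/3$, so $R(\{1,2\})\le24/7$. Lemma 3(b) gives
$$\limsup R_*\le100,\qquad\limsup R(M)\le\big(9+\sqrt{24/7}\big)^2<118.$$

**Lower bound.** Let $Y\subseteq\Delta_{E\cup\{2\}}(R_*)$ be a nonempty region, and let $(x_2,y)$ be uniformly distributed on it. Put $\sigma=\mathbb E|y|$ and $V=R_*-|y|$.

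For $k\in E$, let $h$ be the length of a segment of $Y$ in direction $k$, viewed as a function on $\mathrm{pr}_kY$. Then $\operatorname{vol}(Y)=\int h$ and $\int_Yy_k=\int h^2/2$. By the Cauchy–Schwarz inequality,
$$\frac{\operatorname{vol}(\mathrm{pr}_kY)}{\operatorname{vol}(Y)}\ge\frac1{2\,\mathbb Ey_k}.$$
Since $\sum_{k\in E}1/\mathbb Ey_k\ge d^2/\sigma$, it follows that $P_E(Y)/\operatorname{vol}(Y)\ge81/\sigma$.

Segments in direction 2 have length at most $V$, so $P_{\{2\}}(Y)/\operatorname{vol}(Y)\ge\mathbb E[1/V]$. Thus
$$\frac{P(Y)}{\operatorname{vol}(Y)}\ \ge\ \frac{81}\sigma+\mathbb E\frac1V\ \ge\ \frac{81}\sigma+\frac1{R_*-\sigma}\ \ge\ \frac{100}{R_*}.\tag{5}$$
The infimum of the left side is one. Hence $R_*\ge100$, and $R_*\to100$.

**Extent in direction 2.** Take any sequence of such regions with $F(Y)\ge0$ and $d\to\infty$. It suffices to show that they eventually contain points with $x_2>18$.

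All four expressions in (5) tend to one. This forces
$$\sigma\to90,\qquad\mathbb E[1/V]\to1/10,\qquad P_E(Y)/\operatorname{vol}(Y)\to0.9.$$
Therefore $\mathbb E[(V-10)^2/V]\to0$. Since $V\le R_*$, it follows that $|y|\to90$ in probability.

The region $Y'=Y\cap\{|y|<90.5\}$ thus eventually satisfies $P_E(Y')<0.901\operatorname{vol}(Y')$. Some section $G$ of $Y'$ at a fixed $x_2$ then has $P(G)<0.901\operatorname{vol}(G)$. The dilate $0.901\,G$ has $F>0$ and lies in $\mathrm{pr}_2Y\cap\Delta_E(81.6)$.

By Lemma 3(a), $Y$ maximizes $F$ in $\Delta_{E\cup\{2\}}(R_*)$. Lemma 4(b), with $A=\{2\}$ and $x=18.4$, shows that its sections are nonempty for all $x_2<18.4$. □

### Proof of Proposition 1

Suppose that $X=\{x>0:a^j\cdot x<m_j\text{ for all }j\}$ is such a region. By Lemma 3(a), it maximizes $F$ in $\Delta_N(B)$. Put $\Lambda=200(d+2)$.

**Step 1: The base of $X$ is large.** Since $\operatorname{vol}(\mathrm{pr}_0X)\ge\operatorname{vol}(X)/B$,
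$$P_M(X)\le(1-\mu_0/B)\operatorname{vol}(X).$$
By Lemma 3(b), $B\le(\sqrt{\mu_0}+\sqrt{118})^2$, so the factor on the right tends to zero as $\mu_0\to\infty$. For large $\mu_0$, Lemma 3(d) gives
$$(0,\Lambda)^M\subseteq\mathrm{pr}_0X.\tag{6}$$
In particular $B>\Lambda$. Put $s_0=B-\Lambda$ and $s_2=B-118$.

Apply Lemma 4(b) twice with $A=\{0\}$, using (6). First take $R(M)<b<118$ and a region in $\Delta_M(b)$ with $F>0$. This shows that $X$ has points with $x_0>s_2$. Next take the cube $(0,200)^M$, which has $F>0$ because $\mu(M)<200$. This gives
$$(0,s_0)\times(0,200)^M\subseteq X.\tag{7}$$

**Step 2: The boundary in the $(x_0,x_1)$ plane.** For $0<s<\sup_Xx_0$, let
$$u(s)=\sup\{x_1:x\in X,\ x_0=s\}.$$
This function is concave, continuous and piecewise linear. Lemma 4(a) gives $s+u(s)\le B-R_*$.

For $R_*<b<118$, take a region $G\subseteq\Delta_{E\cup\{2\}}(b)$ with $F(G)>0$. By (6) and (7), Lemma 4(b) applies with $A=\{0,1\}$ and $x=(s_0,\Lambda-b)$. Letting $b\downarrow R_*$ gives
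$$s_0+u(s_0)=B-R_*.\tag{8}$$
By concavity, $u$ has slope at most $-1$ to the right of $s_0$.

**Step 3: The boundary sections have $F=0$.** Write $z$ for the coordinates in $E\cup\{2\}$, and $\tilde a^j$ for the corresponding part of $a^j$. For $s_0\le s\le s_2$, define
$$Y(s)=\{z>0:\ \tilde a^j\cdot z<m_j-a_0^js-a_1^ju(s)\text{ whenever }\tilde a^j\ne0\}.$$

By Lemma 4(a), there are points $x'\ge(s,u(s)-\epsilon)$ whose sections $X_{x'}$ are nonempty and have $F\ge0$. The slope bound forces $x'\to(s,u(s))$ as $\epsilon\to0$. By Lemma 3(d), these sections contain a fixed cube. The right sides defining $Y(s)$ are therefore positive, and
$$(1-o(1))Y(s)\subseteq X_{x'}\subseteq(1+o(1))Y(s).\tag{9}$$
Thus $Y(s)$ is a nonempty region in $\Delta_{E\cup\{2\}}(B-s-u(s))$, and $F(Y(s))\ge0$.

Suppose that $F(Y(s))>0$. A slightly smaller dilate $G$ of $Y(s)$ also has $F>0$, and it lies in $\Delta_{E\cup\{2\}}(B-s-u(s)-\epsilon)$ for some $\epsilon>0$. Apply Lemma 4(b) with $x=(s,u(s)+\epsilon)$. Its projection condition holds for type 0 by (6), and for type 1 by (9). It gives $u(s')\ge u(s)+\epsilon$ for all $s'<s$, contrary to continuity. Hence
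$$F(Y(s))=0\qquad\text{for }s_0\le s\le s_2.\tag{10}$$

**Step 4: The sections must leave the critical simplex.** Let $\tau(s)=\sup\{|z|:z\in Y(s)\}$. This is the value of a linear program with continuous piecewise linear right sides, so it is continuous and piecewise linear. By (10) and Lemma 3(a), $\tau\ge R_*$. By (8), $\tau(s_0)=R_*$.

Lemma 4(a), with $A=\{0,2\}$, gives $x_0+x_2\le B-R_*\le B-100$ on $X$. By (9), $x_2\le18$ on $Y(s_2)$. Lemma 5 now implies that $\tau(s_2)>R_*$.

Let $s_1<s_2$ be the last point of $[s_0,s_2]$ at which $\tau=R_*$. There is $\kappa>0$ such that $\tau(s_1+\delta)=R_*+\kappa\delta$ for small $\delta\ge0$.

**Step 5: They cannot leave at a linear rate.** For small $\delta\ge0$, the region $Y(s_1+\delta)$ has the form
$$Z(\delta)=\{z>0:\ v^i\cdot z<p_i+q_i\delta\text{ for all }i\},\qquad v^i\ge0,\quad p_i>0.$$
Include $|z|<R_*+\kappa\delta$ among the constraints. Among parallel constraints, keep only one that is tightest for small $\delta>0$. By the definition of $\tau$, the added constraint can be the one kept in its direction. Use the resulting formula to define $Z(\delta)$ for small negative $\delta$ as well, and put $g(\delta)=F(Z(\delta))$.

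Two standard facts apply (Schneider 2014, Chapter 7). First, the volume of a full-dimensional polytope is differentiable in the offsets of its constraints, provided that their outer normal directions are distinct. Each facet contributes its area times its normal displacement, and the overlaps are of second order. So $\operatorname{vol}Z(\delta)$ is differentiable at zero.

Second, by the Brunn–Minkowski inequality, the $d$th root of the volume of parallel $d$-dimensional sections of a convex set is concave. So each function $\operatorname{vol}(\mathrm{pr}_kZ(\delta))^{1/d}$ is positive and concave near zero. The left derivative of $P(Z(\delta))$ at zero is therefore at least its right derivative.

Together with (10), these facts give
$$g'_-(0)\le g'_+(0)=0.$$
However, $Z(-\delta)\subseteq\Delta_{E\cup\{2\}}(R_*-\kappa\delta)$ for small $\delta>0$. Lemma 3(a) gives
$$g(-\delta)\le-\frac{\kappa\delta}{R_*}\operatorname{vol}Z(-\delta).$$
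Since $g(0)=0$, this implies $g'_-(0)>0$, a contradiction. □

### Proof of Theorem 2

Take the center of Proposition 1, with $K=d+3$. To a policy $\Omega$ on $T$ trunks associate the region
$$\hat\Omega=\bigcup_{n\in\Omega}(0,n+\mathbf1)\subseteq\Delta_N(T+K).$$
Its volume is the number of states, and $P(\hat\Omega)=\sum_{n\in\Omega}c(n)$. Hence
$$L(\Omega)=P(\hat\Omega)/\operatorname{vol}(\hat\Omega)\ge B/(T+K).$$

Conversely, let $X\subseteq\Delta_N(1)$ be a nonempty region. For large $T$,
$$\Omega_T=\{n\in\mathbb Z_+^K:\ n+\mathbf1\in TX\}\tag{11}$$
is a policy on $T$ trunks. It satisfies $\hat\Omega_T\subseteq TX$ and $\operatorname{vol}(\hat\Omega_T)\sim T^K\operatorname{vol}(X)$. Thus $\limsup TL(\Omega_T)\le P(X)/\operatorname{vol}(X)$. It follows that $TL^*(T)\to B$, and $B\ge\mu_0>0$.

Suppose that $TL(\Omega)\to B$ along a sequence of $r$-linear policies with $T\to\infty$. Count $|n|\le T$ among the limits, and normalize so that $|a^j|=1$ and $0\le m_j\le T$. Pass to a subsequence on which all $a^j$ and $m_j/T$ converge. Since
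$$\{x>0:a^j\cdot x<m_j\text{ for all }j\}\subseteq\hat\Omega\subseteq\{x>0:a^j\cdot x<m_j+1\text{ for all }j\},$$
the regions $\hat\Omega/T$ converge in measure to a polyhedral region $X\subseteq\Delta_N(1)$.

Their ratios $P/\operatorname{vol}$ tend to $B$. By Lemma 3(d), they contain a fixed cube, so $X$ is nonempty. By Lemma 3(e), $P(X)\le B\operatorname{vol}(X)$, and equality holds by the definition of $B$. Then $F(BX)=0$, contrary to Proposition 1.

Thus $B_r=\liminf TL_r(T)$ exceeds $B$. Any $\gamma>0$ with $(1+\gamma)^2B<B_r$ gives the last assertion. □

### Proof of Corollary 1

The equilibrium weights can be normalized to be at most one, and to equal one when $n\ge S=(S_k)$. Let $\tilde L(\Omega)$ be the rate of lost calls. The number of states in which type $k$ is blocked is $\operatorname{vol}(\mathrm{pr}_k\hat\Omega)$. In the policies (11), the fraction of states with $n\ge S$ tends to one. The optimal loss rate is therefore at most $(B+o(1))/T$.

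Now let $\Omega$ be $r$-linear on $T$ trunks, and let $p$ be the equilibrium probability that some agent is idle. At critical load the loss rate equals the mean idle capacity, so
$$p\le\tilde L(\Omega)\max_k(S_k/\lambda_k).$$
If $p<1$, then $\Omega'=\{n\ge0:n+S\in\Omega\}$ is an $r$-linear policy on $T-|S|$ trunks. Counting only the calls lost while all agents are busy gives
$$\tilde L(\Omega)\ge(1-p)L(\Omega'),$$
where $L$ refers to the center of Theorem 2. Along any sequence on which $T\tilde L(\Omega)$ is bounded, $p\to0$. Hence $\liminf T\tilde L(\Omega)\ge B_r>B$, and the conclusion follows as before. □

### Proof of Lemma 6

In the sum $\sum_{n\in\Omega}\rho^n\mathcal H\phi(n)$, the two terms belonging to each pair $n,n+e_k$ cancel. What remains is $\sum_{n\in\Omega}\rho^nc(n)$. This proves the first assertion.

For the second, consider the convex function
$$J(\phi)=\frac12\sum_{n\in\Omega}\sum_k\rho^{n+e_k}\big(\nabla_k^+\phi(n)\big)^2+\sum_{n\in\Omega}\rho^n(c(n)-\ell)\phi(n)$$
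on the cone $\phi\le0$. It tends to infinity along every ray of this cone. This is clear if the quadratic term is positive. If that term vanishes, then $-\phi$ is nonnegative and nondecreasing, so it is a positive combination of indicators of upper parts. The linear term is then positive, by Lemma 1(b).

Hence $J$ has a minimizer. Decreasing any coordinate is feasible, so at the minimizer
$$0\ge\frac{\partial J}{\partial\phi(n)}=\rho^n\big(\mathcal H\phi(n)-\ell\big)\qquad\text{for all }n\in\Omega.\qquad\square$$

### Proof of Theorem 3

(a) The set $\Gamma$ is coordinate-convex and contains $0$. Its states satisfy $|n|<\sum_j\theta_jT_j+K$, which gives the stated number of trunks.

Fix $\ell_j>L^*(T_j)$. By Lemma 6, choose $\phi_j$ on $\Omega^j$ with $\mathcal H\phi_j\le\ell_j$. For a tuple of states $x^j\in\Omega^j$, write $\bar x=\sum_j\theta_jx^j$. For $n\in\Gamma$, define
$$\Phi(n)=\max\Big\{\sum_j\theta_j\phi_j(x^j)-\sum_k\mu_k(\bar x_k-n_k)^+:\ \bar x>n-\mathbf1\Big\}.$$
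Call the first sum the *reward* and the second the *penalty*. Fix $n$, a maximizing tuple, and a type $k$. The claim is that
$$\nabla_k^+\Phi(n)\ge\sum_j\theta_j\nabla_k^+\phi_j(x^j),\qquad\nabla_k^-\Phi(n)\le\sum_j\theta_j\nabla_k^-\phi_j(x^j).\tag{12}$$

**Case 1: Arrivals.** Let $\alpha$ be the first sum in (12). There is nothing to prove if $\alpha=0$. Otherwise, add $e_k$ to each $x^j$ with $\nabla_k^+\phi_j(x^j)>0$. The reward rises by $\alpha$, and $\bar x_k$ rises by at most one.

The new value of $\bar x_k$ exceeds $n_k$. If it did not, the penalty at $n$ would be unchanged, and the original tuple would not be maximizing. So $n+e_k\in\Gamma$, and the new tuple is feasible there. Its penalty at $n+e_k$ is at most the old penalty at $n$. Thus $\Phi(n+e_k)\ge\Phi(n)+\alpha$.

**Case 2: Departures.** Put
$$\zeta=\sum_{j:\,x_k^j=0}\theta_j,\qquad\beta=\sum_{j:\,x_k^j>0}\theta_j\nabla_k^-\phi_j(x^j).$$
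The second sum in (12) equals $\beta+\mu_k\zeta$. Subtract $e_k$ from each $x^j$ with $x^j_k>0$. The reward falls by at most $\beta$, and $\bar x_k$ falls by $1-\zeta$.

If $n_k>0$, the new tuple is feasible for $n-e_k$. Its penalty there exceeds the old penalty by at most $\mu_k\zeta$. Hence $\nabla_k^-\Phi(n)\le\beta+\mu_k\zeta$.

If $n_k=0$, the new tuple is still feasible for $n$, and the penalty falls by $\mu_k(1-\zeta)$. Maximality gives $\beta\ge\mu_k(1-\zeta)$. Again $\nabla_k^-\Phi(n)=\mu_k\le\beta+\mu_k\zeta$.

This proves (12). Consequently
$$\mathcal H\Phi(n)\le\sum_j\theta_j\mathcal H\phi_j(x^j)\le\sum_j\theta_j\ell_j\qquad\text{for all }n\in\Gamma.$$
Apply Lemma 6 and let $\ell_j\downarrow L^*(T_j)$.

(b) The set $\Omega^+$ is finite and is defined by strict inequalities. Each of its states therefore has a witness $x$ that is a rational convex combination of states of $\Omega$. Let $m$ be a common denominator of all the weights. Then $\Omega^+$ is the policy $\Gamma$ of part (a) for $m$ equally weighted copies of $\Omega$.

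Finally, $\Omega^+$ consists of the integer points of the convex set
$$[0,\infty)^K\cap\big(\operatorname{conv}\Omega+\mathbf1-(0,\infty)^K\big),$$
so it is a convex policy. □
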